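# DEAM Revisited: The Exact Price of Angle-Dependent Momentum, and How to Remove It

Claude

*Autonomous unpublished manuscript*

## Abstract

The DEAM optimizer of Bai, Ren and Zhang chooses its momentum weight and a backtrack coefficient from the angle between the gradient and the momentum. Its main theorem asserts $O(\sqrt{T\log T})$ regret on convex losses. We show that this assertion is false, and replace it by a sharp theorem for a general class of angle rules. On nonnegative convex losses, the cumulative loss is at most $\kappa$ times that of the comparator, plus $O(\sqrt T)$. The constant $\kappa$ depends only on the rule, and cannot be lowered in any dimension $d\ge2$. For DEAM with parameters $K$ and $\epsilon$, it equals $3(1+K\epsilon)/(2K^2\epsilon^2)$. It follows that DEAM has $O(\sqrt T)$ regret when the losses share a minimizer, and that only constant rules have sublinear regret in general. We then change the momentum recursion, keeping both mechanisms of DEAM and adding no hyperparameter. The new method has data-dependent $O(\sqrt T)$ regret on all convex losses, even when its coefficients are chosen adversarially at every step.

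## 1 Introduction

Adam [12] and AMSGrad [17] average past gradients with a weight that is fixed before training. It is natural to ask whether this weight can react to the gradients without destroying the convergence guarantee.

DEAM [4] is a proposal of this kind. It gives the new gradient more weight when it disagrees with the momentum, and it then also takes back part of the preceding step. Theorem 1 of [4] assumes convex losses, bounded gradients and iterates, and learning rate $\eta/\sqrt t$. It also replaces the small constant $\epsilon$ of the algorithm by the schedule $1-(1-\epsilon_0)\lambda^{t-1}$, and requires $\gamma_1=(1-\epsilon_0)/\sqrt{\beta_2}<1$. The regret bound it states is

$$
R(T)\le \frac{D^2}{\epsilon_0\eta}\sum_{i=1}^d\sqrt{T\hat v_{T,i}}+\frac{(1-\epsilon_0)^2G_\infty D_\infty d}{K(1-\lambda)^2\epsilon_0}+\frac{\eta\sqrt{1+\log T}}{2\epsilon_0^2(1-\gamma_1)\sqrt{1-\beta_2}}\sum_{i=1}^d\|g_{1:T,i}\|_2 . \tag{1}
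$$

The proof telescopes a sum whose coefficients need not be monotone. This gap cannot be closed: under the same hypotheses, the regret can be linear (Proposition 2). The cause is that DEAM gives different total weights to different gradients. Once these weights are identified, their cost can be computed exactly and then eliminated.

The contributions are as follows.

- **A sharp theorem for DEAM itself.** For every angle rule we find the exact competitive ratio $\kappa$ (Theorems 1 and 3), with a closed form for DEAM (Proposition 1). The bound needs no momentum decay and no condition on $\gamma_1$, and its remainder has no logarithm.
- **A characterization.** In dimension $d\ge2$, an angle rule has sublinear regret if and only if it ignores the angle (Corollary 1). DEAM can also diverge under i.i.d. sampling (Proposition 3).
- **A repair that improves on (1).** Conservative DEAM has $O(\sqrt T)$ regret for arbitrary adaptive weights in $[\epsilon,1]$ and backtrack fractions in $[0,1/2]$, on any closed convex set (Theorem 2).

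Section 2 discusses earlier work. Section 3 presents the algorithms and the upper bounds. Section 4 proves the lower bounds, and Section 5 concludes.

## 2 Related Works

**Regret of Adam-type methods:** Reddi et al. [17] gave periodic and i.i.d. counterexamples for Adam, and introduced AMSGrad. Heilman and Mohanty [10] extended the counterexamples to all moment parameters. Our one-dimensional examples follow these patterns, but their mechanism is different, since DEAM already has the monotone second moment of AMSGrad. Phuong and Phong [16] identified, in earlier proofs, the kind of telescoping gap that occurs in [4].

The strongest comparable bound we know is due to Alacaoglu et al. [1]. For AMSGrad with constant $\beta_1=1-\epsilon$ and $\gamma=\beta_1^2/\beta_2<1$, they prove

$$
R(T)\le \frac{D_\infty^2}{2\eta\epsilon}\sum_i\sqrt{T\hat v_{T,i}}+\frac{\eta\sqrt{1+\log T}}{\sqrt{(1-\beta_2)(1-\gamma)}}\sum_i\|g_{1:T,i}\|_2 . \tag{2}
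$$

They also treat nonincreasing schedules of $\beta_1$. Step 2 in our proof of Theorem 1 is a weighted form of their summation by parts.

**Gradient-dependent coefficients:** Alignment between gradient and momentum is also used in adaptive restarts [14] and torque-aware momentum [13]. Recent regret bounds with a freely adapting factor depend on its variation over time [5, 20]. For DEAM, this variation can be linear in $T$. Examples of bias are known for stochastic Polyak steps [15], cautious masks [6] and alignment gates [2]. Bounds with an additive term that vanishes under interpolation appear in [19]. We know of no earlier exact ratio for angle-dependent momentum.

**Error feedback:** Storing the unused part of a gradient and applying it later is the idea of error feedback [11, 18]. We borrow this idea, together with the virtual iterate used in its analysis and in that of the heavy-ball method [9]. The additional difficulty here is that steps can be partly revoked, while the metric changes and the iterates are projected.

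## 3 Proposed Algorithm

An *angle rule* is a pair of functions
$$b:[0,\pi]\to(0,1),\qquad a:[0,\pi]\to[0,\tfrac12],$$
with $b_-:=\inf b>0$. No continuity is required. Write $b_+=\sup b$. The rule of DEAM is

$$
b(\theta)=\begin{cases}\sin\theta/K+\epsilon,&\theta<\pi/2,\\ 1/K,&\theta\ge\pi/2,\end{cases}
\qquad a(\theta)=\max\{-\tfrac12\cos\theta,0\}, \tag{3}
$$

where $K=5+10/\pi$ and the suggested value of $\epsilon$ is $10^{-3}$. In the notation of [4], our $b_t$ is $\beta_{1,t}$ and our $a_t$ is $-d_t$.

> **Algorithm 1 (DEAM with a general angle rule).**
>
> **Input:** a closed convex set $W\subseteq\mathbb R^d$, $w_1\in W$, $\eta>0$, $\beta_2\in[0,1)$.
>
> Set $w_0=w_1$ and $m_0=v_0=\hat v_0=\Delta_0=0$. For $t=1,2,\dots$:
>
> 1. $g_t=\nabla f_t(w_t)$.
> 2. $\theta_t=\angle(m_{t-1}/\sqrt{\hat v_{t-1}},\,g_t)$, $\;b_t=b(\theta_t)$, $\;a_t=a(\theta_t)$.
> 3. $m_t=(1-b_t)m_{t-1}+b_tg_t$.
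> 4. $v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2$, $\;\hat v_t=\max\{\hat v_{t-1},v_t\}$, $\;H_t=\operatorname{diag}(\sqrt{t\hat v_t})/\eta$.
> 5. $w_{t+1}=\Pi_t(w_t-a_t\Delta_{t-1}-H_t^{-1}m_t)$, $\;\Delta_t=w_{t+1}-w_t$.

Vector operations are coordinatewise, and $\Pi_t$ is the projection onto $W$ in the norm $\|x\|_{H_t}=(x^\top H_tx)^{1/2}$. The algorithm of [4] has $W=\mathbb R^d$.

We put $\theta_t=\pi/2$ when $m_{t-1}$ or $g_t$ is zero. We assume $\hat v_1>0$ so that line 5 is defined. A positive initial value $\hat v_0$ ensures this and does not affect the proofs of the upper bounds.

Throughout, $z_+=\max\{z,0\}$ for a real expression $z$, and
$$u_0=0,\qquad u_t=m_t-a_tu_{t-1} \tag{4}$$
denotes the update direction with the backtrack included.

### 3.1 Effective Weight $c_t$

#### Motivation

With constant coefficients, every gradient eventually contributes the same multiple of itself to $\sum_tu_t$. With an angle rule, the gradient $g_t$ enters with weight $b_t$. Later angles then decide how long it survives and how much of it is taken back. Its total contribution therefore depends on the future of the run.

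#### Mechanism

**Definition 1.** For $\omega=(\omega_1,\omega_2,\dots)\in[0,\pi]^{\mathbb N}$, let $S\omega=(\omega_2,\omega_3,\dots)$ and
$$
\mu(\omega)=\sum_{l\ge0}(-1)^l\prod_{j=1}^la(\omega_j),\qquad
h(\omega)=\sum_{k\ge0}\mu(S^k\omega)\prod_{j=1}^k(1-b(\omega_j)).
$$
Put $h_-=\inf h$, $h_+=\sup h$, $c_\pm=b_\pm h_\pm$, and
$$\kappa=\frac{c_+}{c_-}.$$

Along a run, set
$$\mu_t=\mu(\theta_{t+1},\theta_{t+2},\dots),\qquad h_t=h(\theta_{t+1},\theta_{t+2},\dots),\qquad c_t=b_th_t\in[c_-,c_+].$$
If the run stops at time $T$, the angles after $T$ may be chosen arbitrarily. We call $c_t$ the *effective weight* of $g_t$. It is used only in the analysis.

### 3.2 Reservoir Term $r_t$

#### Motivation

The angle should decide when a gradient is used, without changing how much of it is used in total. We therefore keep the unused gradient in a reservoir. Whatever a backtrack removes from the iterate is returned to that reservoir.

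#### Mechanism

> **Algorithm 2 (Conservative DEAM).** Set $r_0=u_0=0$, and replace line 3 of Algorithm 1 by
> $$s_t=r_{t-1}+a_tu_{t-1}+g_t,\quad m_t=b_ts_t,\quad r_t=(1-b_t)s_t,\quad u_t=m_t-a_tu_{t-1}.$$

These updates satisfy
$$r_t+u_t=r_{t-1}+g_t. \tag{5}$$
If $b_t\equiv b$ and $a_t\equiv0$, then $m_t=(1-b)m_{t-1}+bg_t$. Thus both algorithms extend AMSGrad.

### 3.3 Theoretical Analysis

The losses $f_t$ are convex, and subgradients may be used in place of gradients. Fix a comparator $w^*\in W$ and write $x_t=w_t-w^*$. We use the boundedness hypotheses of [4], with the comparator included:
$$\|g_t\|_\infty\le G_\infty,\qquad \|x_t\|_\infty\le D_\infty\qquad(t\le T). \tag{6}$$
The second holds automatically if $W$ has $\ell_\infty$-diameter at most $D_\infty$. Define
$$R(T)=\sum_{t=1}^T[f_t(w_t)-f_t(w^*)],\qquad R^-(T)=\sum_{t=1}^T[f_t(w^*)-f_t(w_t)]_+ .$$

**Lemma 1.** *The diagonal entries $H_{t,i}$ are nondecreasing in $t$, and*
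$$H_{t,i}\ge\sqrt{1-\beta_2}\,\|g_{1:t,i}\|_2/\eta .$$
*For any real sequence $(y_t)$, with the convention $0/0=0$,*
$$\sum_{t\le T}y_t^2/\|y_{1:t}\|_2\le2\|y_{1:T}\|_2 .$$

*Proof.* Monotonicity is clear. For each $s\le t$ we have $\hat v_{t,i}\ge v_{s,i}\ge(1-\beta_2)g_{s,i}^2$, and summing over $s$ gives the first inequality. The second is standard [3, 8]: its $t$-th term is at most $2(\|y_{1:t}\|_2-\|y_{1:t-1}\|_2)$. ∎

**Lemma 2.** *The following hold for every angle rule.*

*(i) We have $\frac12\le\mu\le1$ and $\mu\le h\le1/b_-$. There are numbers $\tau_n\to0$ such that $|h(\omega)-h(\omega')|\le\tau_n$ whenever $\omega$ and $\omega'$ share their first $n$ entries.*

*(ii) In Algorithm 1, put $V_t=(h_t-\mu_t)m_t-(1-\mu_t)u_t$. Then*
$$c_tg_t=h_tm_t-(h_{t-1}-\mu_{t-1})m_{t-1}=u_t+V_t-V_{t-1}. \tag{7}$$

*Proof.* The series for $\mu$ is alternating with nonincreasing terms, so $1-a(\omega_1)\le\mu(\omega)\le1$. The bounds on $h$ follow. Expand $h$ as a double series in $(k,l)$. Each term has absolute value at most $(1-b_-)^k2^{-l}$ and depends only on the first $k+l$ angles. This proves (i).

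The definitions give
$$\mu(\omega)=1-a(\omega_1)\mu(S\omega),\qquad h(\omega)=\mu(\omega)+(1-b(\omega_1))h(S\omega). \tag{8}$$
Hence $a_t\mu_t=1-\mu_{t-1}$ and $(1-b_t)h_t=h_{t-1}-\mu_{t-1}$. Multiplying $b_tg_t=m_t-(1-b_t)m_{t-1}$ by $h_t$ gives the first equality in (7). By (4), $\mu_tm_t=\mu_tu_t+(1-\mu_{t-1})u_{t-1}$, which gives the second. ∎

**Theorem 1.** *Run Algorithm 1 with any angle rule, where $W$ is a product of closed intervals, for example $\mathbb R^d$. Under (6),*
$$R(T)\le(\kappa-1)R^-(T)+B(T),$$
*where*
$$
B(T)=\frac{D_\infty^2}{2c_-\eta}\sum_{i=1}^d\sqrt{T\hat v_{T,i}}+\frac{\kappa\,dG_\infty D_\infty}{b_+}+\frac{5\kappa\eta}{b_-\sqrt{1-\beta_2}}\sum_{i=1}^d\|g_{1:T,i}\|_2=O(\sqrt T).
$$
*In particular, $R(T)\le B(T)$ if $w^*$ minimizes every $f_t$ on $W$. If the losses are nonnegative, then*
$$\sum_{t=1}^Tf_t(w_t)\le\kappa\sum_{t=1}^Tf_t(w^*)+B(T). \tag{9}$$

*Proof.* In Steps 1–3 we fix a coordinate and omit its index.

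*Step 1: the backtrack.* Let $y_t=x_t-a_t\Delta_{t-1}=(1-a_t)x_t+a_tx_{t-1}$. The projection acts coordinatewise, so $|x_{t+1}|\le|y_t-m_t/H_t|$. Hence
$$m_ty_t\le\frac{H_t}2(y_t^2-x_{t+1}^2)+\frac{m_t^2}{2H_t}.$$
We also have
$$y_t^2=(1-a_t)x_t^2+a_tx_{t-1}^2-a_t(1-a_t)\Delta_{t-1}^2$$
and
$$a_tm_t\Delta_{t-1}-\frac{H_t}2a_t(1-a_t)\Delta_{t-1}^2\le\frac{a_tm_t^2}{2(1-a_t)H_t}\le\frac{m_t^2}{2H_t}.$$
Together these give
$$m_tx_t\le\frac{H_t}2\big[(1-a_t)x_t^2+a_tx_{t-1}^2-x_{t+1}^2\big]+\frac{m_t^2}{H_t}.$$
Set $P_t=\mu_{t-1}x_t^2+(1-\mu_{t-1})x_{t-1}^2\ge0$. Since $1-\mu_{t-1}=a_t\mu_t$, the bracket multiplied by $\mu_t$ is exactly $P_t-P_{t+1}$. Moreover $P_t\le D_\infty^2$ for $t\le T$, and $H_t$ is nondecreasing. Summation by parts yields
$$\sum_{t\le T}\mu_tm_tx_t\le\frac{D_\infty^2H_T}2+\sum_{t\le T}\frac{m_t^2}{H_t}. \tag{10}$$

*Step 2: the momentum.* The first equality in (7), with $m_0=0$, gives
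$$\sum_{t\le T}c_tg_tx_t=\sum_{t\le T}\mu_tm_tx_t+(h_T-\mu_T)m_Tx_T-\sum_{t<T}(h_t-\mu_t)m_t\Delta_t. \tag{11}$$
Here $0\le h_t-\mu_t\le h_+-\frac12$ and $|m_Tx_T|\le G_\infty D_\infty$.

*Step 3: the error terms.* Let $\rho=b_+/b_-$ and $\sigma_t=\|m_{1:t}\|_2$. By convexity, $m_t^2\le(1-b_-)m_{t-1}^2+b_+g_t^2$. Summing gives $\sigma_t\le\sqrt\rho\,\|g_{1:t}\|_2$.

Put $z_t=|m_t|/\sigma_t\le1$, with $z_t=\sigma_t=0$ for $t\le0$, and let $C=\eta\sqrt{\rho/(1-\beta_2)}$. Lemma 1 gives
$$\frac{|m_t|}{H_t}\le Cz_t,\qquad\sum_{t\le T}\sigma_tz_t^2\le2\sigma_T,\qquad\sum_{t\le T}\frac{m_t^2}{H_t}\le2C\sigma_T.$$
Since $|\Delta_t|\le\frac12|\Delta_{t-1}|+Cz_t$, we have $|\Delta_t|\le C\sum_{k\ge0}2^{-k}z_{t-k}$. For each $k\ge0$,
$$
\sum_{t\le T}\sigma_tz_tz_{t-k}\le\frac12\sum_{t\le T}\big[\sigma_tz_t^2+\sigma_{t-k}z_{t-k}^2+(\sigma_t-\sigma_{t-k})\big]\le\Big(2+\frac k2\Big)\sigma_T.
$$
Therefore $\sum_{t\le T}|m_t\Delta_t|\le5C\sigma_T$. The two error sums in (10) and (11) contribute at most
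$$2C\sigma_T+5(h_+-\tfrac12)C\sigma_T\le\frac{5h_+\rho\,\eta}{\sqrt{1-\beta_2}}\|g_{1:T}\|_2.$$

*Step 4: conclusion.* Sum over coordinates, and note that $h_+/c_-=\kappa/b_+$. Convexity and $c_t>0$ give
$$\sum_{t\le T}c_t[f_t(w_t)-f_t(w^*)]\le\sum_{t\le T}c_t\,g_t^\top x_t\le c_-B(T).$$
Separating positive and negative terms, the left side is at least $c_-(R(T)+R^-(T))-c_+R^-(T)$. This proves the main inequality. A common minimizer has $R^-(T)=0$, and nonnegative losses have $R^-(T)\le\sum_tf_t(w^*)$. ∎

**Proposition 1.** *For the DEAM rule (3) with $K\ge6$ and $0<\epsilon\le1/(5K)$, we have $h_+=1/\epsilon$ and $h_-=2K/3$. Consequently*
$$\kappa=\frac{3(1+K\epsilon)}{2K^2\epsilon^2}.$$

*Proof.* Here $b_-=\epsilon$ and $b_+=1/K+\epsilon$. The sequence $(0,0,\dots)$ attains the upper bound $h=1/\epsilon$ of Lemma 2. The sequence $(\pi,\pi,\dots)$ has $\mu=2/3$ and $h=2K/3$. It remains to show that $h\ge2K/3$ always.

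Write $\nu=\mu-2/3$, $e=h-2K/3$ and $q=1-1/K\ge5/6$. We claim that the inequality
$$e\ge\tfrac35\nu_+$$
is preserved when an angle $\theta$ is prepended to a sequence. Let primes denote the values before prepending, and use (8).

If $\theta\ge\pi/2$, then $\nu\ge-\nu'/2$ and $e=\nu+qe'$. Thus $e\ge\nu$, and also $e\ge-\nu'/2+\frac35q(\nu')_+\ge0$.

If $\theta<\pi/2$, then $\nu=1/3$ and $h\ge1+(q-\epsilon)\,2K/3$. Thus $e\ge\frac13-\frac23K\epsilon\ge\frac15=\frac35\nu$.

The claim follows, so $e\ge0$ for every sequence that is eventually equal to $\pi$. Lemma 2(i) extends this to all sequences. ∎

For the suggested parameters, $\kappa\approx2.26\times10^4$. With $\epsilon_0=\epsilon$, both growing terms of $B(T)$ are smaller than their counterparts in (1). Indeed, $1/(2c_-)=3/(4K\epsilon)$ and $5\kappa/\epsilon\le9/(K^2\epsilon^3)$, whereas $1-\gamma_1\le\epsilon$.

Section 4 shows that the factor $\kappa$ cannot be reduced for Algorithm 1. The next theorem shows that Algorithm 2 removes it.

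**Theorem 2.** *Run Algorithm 2 on any closed convex set $W$. Let $\epsilon\in(0,1]$, and let $b_t\in[\epsilon,1]$ and $a_t\in[0,\frac12]$ be chosen in any manner, by an angle rule or otherwise. If $\|x_t\|_\infty\le D_\infty$ for $t\le T$, then*
$$
R(T)\le\frac{D_\infty^2}{2\eta}\sum_{i=1}^d\sqrt{T\hat v_{T,i}}+\frac{4\eta}{\epsilon\sqrt{1-\beta_2}}\sum_{i=1}^d\|g_{1:T,i}\|_2 .
$$

*Proof.* Define $\Psi_0=0$, $H_0=0$, and for $t\ge1$,
$$
\Phi_t(w,r)=\tfrac12\|w-w^*-H_t^{-1}r\|_{H_t}^2,\qquad
\Psi_t=\max\{\Phi_t(w_{t+1},r_t),\ \Phi_t(w_t,r_t+u_t)\}.
$$
The two entries of $\Psi_t$ correspond to keeping step $t$ and to revoking it entirely.

*Step 1: changing the metric.* Put
$$z=x_t-H_t^{-1}r_{t-1},\qquad z'=x_{t-1}-H_t^{-1}(r_{t-1}+u_{t-1}).$$
We have
$$\Phi_t(w,r)=\tfrac12\|w-w^*\|_{H_t}^2-r^\top(w-w^*)+\tfrac12\|r\|_{H_t^{-1}}^2,$$
and the last term is nonincreasing in $t$. Hence both $\frac12\|z\|_{H_t}^2$ and $\frac12\|z'\|_{H_t}^2$ are at most
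$$M_t:=\Psi_{t-1}+\tfrac12D_\infty^2\operatorname{tr}(H_t-H_{t-1}).$$
This also holds for $t=1$, where $z=z'=x_1$.

*Step 2: backtracking and adding the gradient.* For every $\alpha\in[0,\frac12]$,
$$
\begin{aligned}
&\tfrac12\|(1-\alpha)z+\alpha z'-H_t^{-1}g_t\|_{H_t}^2\\
&\quad\le M_t-\tfrac{\alpha(1-\alpha)}2\|z-z'\|_{H_t}^2+\alpha g_t^\top(z-z')-g_t^\top z+\tfrac12\|g_t\|_{H_t^{-1}}^2\\
&\quad\le M_t-g_t^\top z+\|g_t\|_{H_t^{-1}}^2 .
\end{aligned}\tag{12}
$$
The last line uses Young's inequality and $\alpha/(1-\alpha)\le1$. For $\alpha=0$, the left side equals $\Phi_t(w_t,r_t+u_t)$ by (5). For $\alpha=a_t$, it equals $\Phi_t(y,s_t)$, where $y=(1-a_t)w_t+a_tw_{t-1}\in W$.

*Step 3: moving and projecting.* Let $\nu=y-b_tH_t^{-1}s_t-w_{t+1}$. The projection satisfies $\nu^\top H_t(w-w_{t+1})\le0$ for all $w\in W$. Taking $w=y$ gives $\|\nu\|_{H_t}^2+b_t\nu^\top s_t\le0$, so $\nu^\top s_t\le0$. Taking $w=w^*$ gives $\nu^\top H_tx_{t+1}\ge0$.

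Thus $z''=x_{t+1}-(1-b_t)H_t^{-1}s_t$ satisfies $\nu^\top H_tz''\ge0$, and
$$\Phi_t(w_{t+1},r_t)=\tfrac12\|z''\|_{H_t}^2\le\tfrac12\|z''+\nu\|_{H_t}^2=\Phi_t(y,s_t).$$
So (12) bounds both entries of $\Psi_t$. Summing over $t$, and using $\Psi_T\ge0$ and convexity, we obtain
$$R(T)\le\sum_{t\le T}g_t^\top x_t\le\tfrac12D_\infty^2\operatorname{tr}H_T+\sum_{t\le T}g_t^\top H_t^{-1}(g_t+r_{t-1}). \tag{13}$$

*Step 4: bounding the reservoir.* Fix a coordinate, and let $g_t=r_t=0$ for $t\le0$. Put $\xi=1-\epsilon/2$ and $A_t=\sum_{k\ge0}\xi^{k+1}|g_{t-k}|$. We claim that $|r_t|\le A_t$. By (5),
$$r_t=(1-b_t)\big[g_t+(1-a_t)r_{t-1}+a_t(r_{t-2}+g_{t-1})\big].$$
By induction, both $|r_{t-1}|$ and $|r_{t-2}+g_{t-1}|$ are at most $A_{t-1}/\xi$. Since $1-b_t\le\xi^2$, we get $|r_t|\le\xi(|g_t|+A_{t-1})=A_t$, as claimed.

As $H_t$ is nondecreasing, $\sum_{t\le T}|g_tg_{t-k}|/H_t\le\sum_{t\le T}g_t^2/H_t$ for each $k\ge0$. By Lemma 1, this coordinate therefore contributes at most
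$$\sum_{k\ge0}\xi^k\sum_{t\le T}\frac{g_t^2}{H_t}\le\frac2\epsilon\cdot\frac{2\eta}{\sqrt{1-\beta_2}}\|g_{1:T}\|_2$$
to the last sum in (13). ∎

Compared with (1) at $\epsilon_0=\epsilon$, Theorem 2 removes the factor $1/\epsilon$ from the first term and has no middle term. In the last term, it replaces a factor of order at least $\epsilon^{-3}\sqrt{1+\log T}$ by $4/\epsilon$.

Compared with (2), it allows arbitrary adaptive coefficients and backtracking, and it needs no relation between $\epsilon$ and $\beta_2$. The product of the two coefficients, which governs the bound when $\eta$ is balanced, is of order $\epsilon^{-1}$. In (2) it is of order at least $\epsilon^{-3/2}\sqrt{1+\log T}$, because $1-\gamma\le2\epsilon$.

## 4 Lower Bounds

This section concerns Algorithm 1 with $W=\mathbb R^d$, for arbitrary $\eta>0$ and $\beta_2\in[0,1)$. Norms are Euclidean. Each construction first specifies the gradients and then gives losses that produce them.

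**Lemma 3.** *Suppose that $(m_t)$ is bounded, $a_t\in[0,\frac12]$, and $H_t^{-1}=\alpha_tI$ with $\alpha_t\downarrow0$. Then $w_{T+1}+\sum_{t\le T}\alpha_tu_t$ converges. If the partial sums of $(u_t)$ are bounded, then $w_t$ converges.*

*Proof.* By (4), $(u_t)$ is bounded. The vectors $E_t=\Delta_t+\alpha_tu_t$ satisfy $E_1=0$ and
$$E_t=-a_tE_{t-1}+a_t(\alpha_{t-1}-\alpha_t)u_{t-1}.$$
Hence $\sum_t\|E_t\|<\infty$, which proves the first claim. The second follows from Dirichlet's test. ∎

We will use the smoothed hinge
$$\phi_\zeta(z)=\int_{-\infty}^z\min\{1,(1+y/\zeta)_+\}\,dy,\qquad\zeta>0.$$
It is convex and nonnegative, and its derivative is Lipschitz with values in $[0,1]$. It vanishes for $z\le-\zeta$ and equals $z+\zeta/2$ for $z\ge0$.

**Remark 1.** Theorem 3 and Proposition 2 use a fixed comparator, but they also hold against a global minimizer of $\sum_{t\le T}f_t$. Let $G$ bound all partial derivatives of the losses, and add $2G\sum_i\phi_1(|w_i|-M)$ to every loss. For large $M$, this term vanishes near the iterates and the comparator, so the run is unchanged. Every cumulative loss now has a minimizer, and all minimizers lie in $[-M,M]^d$. Thus (6) holds for them too, with constants independent of $T$.

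### 4.1 The Ratio $\kappa$ Is Exact

The angle does not depend on the length of the gradient. Negligibly small gradients can therefore dictate the effective weight of a large one.

**Theorem 3.** *Let $d\ge2$, fix any angle rule, and let $1\le\kappa'<\kappa$. There are a point $w^*$ and a fixed infinite sequence of nonnegative convex losses, with uniformly bounded and uniformly Lipschitz gradients, such that the iterates of Algorithm 1 are bounded and*
$$\liminf_{T\to\infty}\frac1T\sum_{t=1}^T\big[f_t(w_t)-\kappa'f_t(w^*)\big]>0.$$
*Thus $\kappa$ in (9) cannot be lowered, even if $B(T)$ is replaced by an arbitrary $o(T)$ term.*

*Proof.* Choose $c'=b(\theta')h(\omega')$ and $c''=b(\theta'')h(\omega'')$ with $c''/c'>\kappa'$. Let $\delta>0$ be small. The constants in $O(\delta)$ below depend only on the rule.

Take $g_1=(1-\beta_2)^{-1/2}(1,\dots,1)$. All later gradients will have norm at most 1. Then $\hat v_t=(1,\dots,1)$ for all $t\ge1$. Hence $H_t^{-1}=(\eta/\sqrt t)I$ and $\theta_t=\angle(m_{t-1},g_t)$. Call a time $t$ *quiet* if $0<\|m_t\|\le\delta$ and $\|u_t\|\le\delta$.

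*Step 1: prescribing angles.* If $m_{t-1}\ne0$, any angle can be produced by an arbitrarily small nonzero gradient, because $d\ge2$. Since $b<1$, a small enough gradient also keeps $m_t\ne0$. Along such steps after a time $t$, with total gradient norm at most $\delta/8$, we have
$$\|m_{t+k}\|\le(1-b_-)^k\|m_t\|+\delta/8,\qquad\|u_{t+k}\|\le\|m_{t+k}\|+\tfrac12\|u_{t+k-1}\|.$$
So we can reach a quiet time $t_0$ from time 1. Moreover, there is $n=n(\delta)$ such that $n$ of these steps, with any prescribed angles, lead from any state with $0<\|m\|\le1$ and $\|u\|\le2$ to a quiet time.

*Step 2: prescribing an effective weight.* Start at a quiet time with momentum $m$. Given $\theta$, $\omega$ and a vector $p$ with $\delta/b_-<\|p\|\le1$, define a *block* of $n+2$ gradients as follows.

1. Choose a unit vector $e$ at angle $\theta$ to $p$. If $e=m/\|m\|$, use the gradient $m$. Otherwise put $z=\|m\|e-m$ and $\beta=b(\angle(m,z))$, and use the gradient $(1-\beta)z/\beta$, which gives the new momentum $(1-\beta)\|m\|e$. In both cases, the gradient has norm at most $2\delta/b_-$, and the new momentum is a positive multiple of $e$ with norm at most $\delta$.
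2. Use the gradient $p$. Its angle is $\theta$. The new momentum is nonzero because $b_-\|p\|>\delta$, and the new state has $\|m\|\le1$ and $\|u\|\le2$.
3. Apply Step 1 with the angles $\omega_1,\dots,\omega_n$.

The block ends at a quiet time. Sum (7) over the block, choosing $\omega_{n+1},\omega_{n+2},\dots$ as the continuation of the angles. The effective weight of $p$ is then $b(\theta)h(\omega)$. The other gradients have total norm $O(\delta)$, and $V_t=O(\delta)$ at both ends. Therefore
$$\sum_{t\in\text{block}}u_t=b(\theta)h(\omega)\,p+O(\delta). \tag{14}$$

*Step 3: cancelling the motion.* After $t_0$, repeat the following cycle of length $N=2(n+2)$. First run a block with $(\theta',\omega')$ and $p=e_1/2$, where $e_1$ is the first coordinate vector. Let $U$ be the sum of all $u_t$ produced so far with $t>t_0$. Then run a block with $(\theta'',\omega'')$ and $p=-U/c''$.

By (14), the second block resets the running sum to $O(\delta)$, so errors do not accumulate over cycles. By induction, the vector $p$ in every second block is
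$$-\frac{c'}{2c''}\,e_1+O(\delta).$$
For small $\delta$ it satisfies $\delta/b_-<\|p\|\le1$, so the construction continues forever. The partial sums of $(u_t)$ are bounded, and Lemma 3 gives $w_t\to w_\infty$ for some $w_\infty$.

*Step 4: the losses.* Put $w^*=w_\infty-e_1$, $\ell_t=g_t^\top(w_t-w^*)$ and $\zeta=\delta/N$. Define
$$f_t(w)=\phi_\zeta\big(g_t^\top(w-w_t)+(\ell_t)_+\big).$$
These losses have the required regularity. They reproduce the run, because $\nabla f_t(w_t)=g_t$. Also,
$$f_t(w_t)=(\ell_t)_++\zeta/2,\qquad f_t(w^*)=(-\ell_t)_++\zeta/2.$$
We have $\ell_t=g_{t,1}+o(1)$ as $t\to\infty$. Hence every sufficiently late cycle satisfies
$$\sum_{t\in\text{cycle}}\big[f_t(w_t)-\kappa'f_t(w^*)\big]\ge\frac12\Big(1-\frac{\kappa'c'}{c''}\Big)-O(\delta).$$
For small $\delta$, the right side is a positive constant. ∎

**Corollary 1.** *Let $d\ge2$. Algorithm 1 satisfies $R(T)\le o(T)$ for all convex loss sequences with bounded gradients and bounded iterates if and only if both $a$ and $b$ are constant.*

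*Proof.* By Theorems 1 and 3, the property holds exactly when $\kappa=1$. Constant rules have $\kappa=1$. Conversely, $\kappa=1$ forces $b$ and $h$ to be constant. The second identity in (8) then shows that $\mu$ is constant, and the first shows that $a$ is constant. ∎

### 4.2 Failure of the Original Bound

The schedule for $\epsilon$ assumed in (1) does not restore sublinear regret.

**Proposition 2.** *Let $d=1$, and run DEAM with any positive sequence $\epsilon_t$ in place of $\epsilon$. There are differentiable convex losses with uniformly bounded gradients for which the iterates are bounded and $R(T)\ge T/2-o(T)$. In particular, Theorem 1 of [4] is false.*

*Proof.* Take $f_t(w)=g_tw$, with $g_1=1/b_1$. Then $m_1=u_1=1$, whatever convention is used for the first angle. Repeat the following three steps.

| $g_t$ | $\theta_t$ | $b_t$ | $a_t$ | $m_t$ | $u_t$ |
|---|---|---|---|---|---|
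| $1-9K/2$ | $\pi$ | $1/K$ | $1/2$ | $-7/2$ | $-4$ |
| $(9K-7)/2$ | $\pi$ | $1/K$ | $1/2$ | $1$ | $3$ |
| $1$ | $0$ | $\epsilon_t$ | $0$ | $1$ | $1$ |

In the last row $g_t=m_{t-1}$, so the value of $\epsilon_t$ has no effect. The $u_t$ sum to zero over each period, and Lemma 3 gives $w_t\to w_\infty$. The gradients sum to $-3/2$ over each period. With $w^*=w_\infty+1$,
$$R(T)=\sum_{t\le T}g_t(w_t-w_\infty-1)=T/2+o(T).$$
Remark 1 gives the lower bound against a global minimizer as well. The right side of (1) is only $O(\sqrt{T\log T})$. ∎

### 4.3 Divergence under Independent Sampling

The failure also occurs without an adversarial order of the losses.

**Proposition 3.** *Let $K$ and $\epsilon$ be as in Proposition 1. There is a distribution on two smooth, Lipschitz, convex functions on $\mathbb R$, whose mean $F$ has a minimizer, such that DEAM run on i.i.d. samples has $F(w_t)\to\infty$ with probability at least $0.99$.*

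*Proof.* First let the gradients be i.i.d., equal to $-C$ with probability $p=1.2/C$ and to $1$ otherwise. Then $-C\le m_t\le1$. Put $q=1-1/K$. Fix $n$ with $\tau_n\le K/30$, take $C$ so large that $q^n\epsilon C>1$, and let $L=\lceil K\ln(1+C)\rceil$.

A gradient equal to 1 multiplies $1-m$ by $q$ when $m\le0$, and it keeps a positive momentum positive. This has two consequences.

- Suppose $g_{t-L}=\dots=g_{t+n}=1$. Then $m_{t-1}>0$, because $q^L(1+C)<1$. So $\theta_t=\dots=\theta_{t+n}=0$, and $c_t\ge\epsilon(1/\epsilon-K/30)\ge0.99$.
- Suppose $g_t=-C$ and $g_{t+1}=\dots=g_{t+n}=1$. Then $1-m_t\ge\epsilon C$, so the momentum stays negative for these $n$ steps. So $\theta_{t+1}=\dots=\theta_{t+n}=\pi$, and $c_t\le K^{-1}(2K/3+K/30)=0.7$.

In all other cases, use $0\le c_t\le c_+$. The strong law for functions of finite windows of an i.i.d. sequence gives, almost surely,
$$\liminf_{T\to\infty}\frac1T\sum_{t\le T}c_tg_t\ge0.99(1-p)^{L+n+1}-1.2\,(0.7+c_+np).$$
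The right side tends to $0.15$ as $C\to\infty$. Fix $C$ for which it exceeds $0.1$.

Since $V_t$ is bounded, (7) shows that the partial sums of $u_t-0.1$ are almost surely bounded below. The numbers $\alpha_t=1/H_t$ decrease and satisfy $\alpha_t\ge\eta/(C\sqrt t)$. Summation by parts gives $\sum_t\alpha_tu_t=+\infty$. By Lemma 3, $w_t\to-\infty$ almost surely.

Choose $M$ with $\Pr(\sup_tw_t\le M)\ge0.99$. Now sample the loss $C\phi_1(M-w)$ with probability $p$, and the loss $w$ otherwise. On the event $\sup_tw_t\le M$, these losses produce the run just analyzed. Their mean
$$F(w)=(1-p)w+1.2\,\phi_1(M-w)$$
has slope $-0.2-p$ for $w\le M$ and slope $1-p$ for $w\ge M+1$. It therefore has a minimizer, and $F(w_t)\to\infty$ on that event. ∎

## 5 Conclusion

Angle-dependent momentum has $O(\sqrt T)$ regret for a reweighted sequence of losses. The ratio $\kappa$ between the extreme effective weights is its exact competitive ratio in dimension at least two. Conserving the unused part of each gradient removes this factor, and gives $O(\sqrt T)$ regret with freely adapting weights and backtracks.

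We have not determined the exact ratio in dimension one, and we do not claim that the constants in the $O(\sqrt T)$ terms are optimal. The results are theoretical, and the practical performance of Algorithm 2 remains to be tested. Competitive ratios are understood here in the usual sense of online computation [7], with a fixed comparator and a sublinear additive term.

## References

[1] A. Alacaoglu, Y. Malitsky, P. Mertikopoulos, V. Cevher. A new regret analysis for Adam-type algorithms. ICML, 2020. arXiv:2003.09729.

[2] O. AlSuwaidi, M. AlHajri, Y. Abdulrahman. AGAM: Alignment-gated momentum for deep learning optimization. arXiv:2612.49043.

[3] P. Auer, N. Cesa-Bianchi, C. Gentile. Adaptive and self-confident on-line learning algorithms. JCSS, 2002.

[4] J. Bai, Y. Ren, J. Zhang. DEAM: Adaptive momentum with discriminative weight for stochastic optimization. arXiv:1907.11307.

[5] F. Caldas, R. Belo, C. Soares. AdamX: Cosine similarity meets gradient descent. arXiv:2609.11867.

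[6] D. Chang, G. Yuan. MGUP: A momentum-gradient alignment update policy for stochastic optimization. arXiv:2606.17526.

[7] A. Borodin, R. El-Yaniv. *Online Computation and Competitive Analysis*. Cambridge University Press, 1998.

[8] J. Duchi, E. Hazan, Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. JMLR, 2011.

[9] E. Ghadimi, H. R. Feyzmahdavian, M. Johansson. Global convergence of the heavy-ball method for convex optimization. ECC, 2015.

[10] S. Heilman, S. Mohanty. On the convergence of Adam, revisited. arXiv:2607.03519.

[11] S. P. Karimireddy, Q. Rebjock, S. Stich, M. Jaggi. Error feedback fixes SignSGD and other gradient compression schemes. ICML, 2019.

[12] D. Kingma, J. Ba. Adam: A method for stochastic optimization. ICLR, 2015.

[13] P. Malviya et al. Torque-aware momentum. arXiv:2412.18790.

[14] B. O'Donoghue, E. Candès. Adaptive restart for accelerated gradient schemes. Foundations of Computational Mathematics, 2015.

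[15] A. Orvieto, S. Lacoste-Julien, N. Loizou. Dynamics of SGD with stochastic Polyak stepsizes: Truly adaptive variants and convergence to exact solution. arXiv:2205.04583.

[16] T. T. Phuong, L. T. Phong. On the convergence proof of AMSGrad and a new version. IEEE Access, 2019. arXiv:1904.03590.

[17] S. Reddi, S. Kale, S. Kumar. On the convergence of Adam and beyond. ICLR, 2018. arXiv:1904.09237.

[18] S. Stich, J.-B. Cordonnier, M. Jaggi. Sparsified SGD with memory. NeurIPS, 2018.

[19] S. Vaswani, I. Laradji, F. Kunstner, S. Y. Meng, M. Schmidt, S. Lacoste-Julien. Adaptive gradient methods converge faster with over-parameterization (but you should do a line-search). arXiv:2006.06835.

[20] Z. Yao, R. Yu, G. Chang, Y. Li, Y. Zhang, D. Li. Dynamic momentum recalibration in online gradient learning. arXiv:2603.06120.
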